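# Optimal Meta Clustering When Learners Share Only a Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta clustering groups learners by the regression functions behind their datasets. Ye, Ghanadan and Ding proved consistency when the number of learners is fixed, all learners have one covariate distribution, and each can estimate its function alone. We remove these three conditions and study how much data exact recovery needs. Every learner may have its own unknown covariate density and noise distribution, and the number of clusters is unrestricted. For $s$-smooth functions of $p$ variables, we determine the minimax sample size up to constants whenever $s\le1$ or $s\ge p/4$, which covers every $s$ when $p\le4$. The result is sharp jointly in the separation, the number of learners, the smallest cluster size and the error probability. For all $s$ and $p$, we identify the boundary between the regime where heterogeneity costs only a constant factor and the regime where it has a polynomial price.

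*Keywords:* Collaborative learning; Covariate shift; Exact recovery; Meta clustering; Minimax rate.

## 1 Introduction

Learners benefit from combining their data when the response depends on the predictors in the same way for all of them. Their datasets may still differ in other respects. Two hospitals can share a dose-response curve while treating different populations and using different instruments. A method for choosing collaborators should detect differences in the curve and ignore the rest.

Ye, Ghanadan and Ding (2020) named this task meta clustering and introduced the Select-Exchange-Cluster (SEC) method. Their Theorem 4 states that SEC finds the true clusters with probability tending to one. It assumes a fixed number of learners, fixed regression functions, a common covariate distribution, homoskedastic Gaussian noise and a consistent estimator at every learner. We ask how many observations are needed when the regression function is all that a cluster shares.

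Suppose there are $L$ learners, every cluster has at least $m$ members, and the cluster functions are $s$-smooth on $[0,1]^p$ and at least $\Delta$ apart in $L_2$. Write $d=\Delta^{-p/s}$, and let $\delta$ be the permitted error probability. We obtain three results.

First, when $s\le1$ or $s\ge p/4$, the minimax number of observations per learner has order

$$
\frac{\log(L/\delta)}{\Delta^2}+\frac{(d/m)^{1/2}\log^{1/2}(L/\delta)}{\Delta^2}+\frac{(d/m)^{3/4}\log^{1/4}(L/\delta)}{\Delta}. \tag{1}
$$

Estimating a function to accuracy $\Delta$ takes order $d/\Delta^2$ observations. So when $d\gg m\log(L/\delta)$, exact recovery is possible even though $m$ learners together cannot estimate their function.

Second, for all $s$ and $p$, heterogeneity costs only a constant factor if and only if $d\Delta^4\lesssim m\log(L/\delta)$.

Third, the same clustering rule has a finite-sample guarantee with arbitrary black-box estimators. This gives the conclusion of the SEC theorem under weaker assumptions.

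### 1.1 Related work

*Clustering regression datasets.* Vogt and Linton (2020) cluster curves by pairwise multiscale comparisons. Ma et al. (2026) recover clusters of users by pairwise screening in a black-box personalization problem. Ghosh et al. (2020), Kong et al. (2020) and Jain et al. (2023) pool small datasets in parametric models. To our knowledge, matching bounds that include both the gain from pooling and learner-specific designs were not available.

*Clustering distributions.* For balanced Gaussian mixtures, the analogue of the first two terms of (1) is due to Ndaoud (2022) for two clusters and Even, Giraud and Verzelen (2024) for many. Kumar, Pote and Scarlett (2025, 2026) treat discrete distributions up to logarithmic factors, building on likelihood-free testing (Gerber and Polyanskiy, 2024). In those problems, members of a cluster have the same distribution. Here all $L$ distributions may be far apart.

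*Testing.* For two datasets with binary responses, equality of regression functions is a conditional independence hypothesis. The use of four observations per cell, and of priors matching three moments, comes from Canonne et al. (2018); see also Neykov, Balakrishnan and Wasserman (2021). Our lower bound must match moments while moving one learner and leaving the joint law of all the others unchanged. We also use Ingster's random bumps (Ingster and Suslina, 2003) and products of undersmoothed fits from separate folds (Newey and Robins, 2018).

*Coalition formation.* Our stopping rule resembles core stability, which Donahue and Kleinberg (2021) study in federated learning. We use it as a statistical criterion.

Section 2 states the problem, and Section 3 gives the method and theorems. Section 4 quantifies the price of covariate shift. Proofs are in the Appendix.

## 2 Problem

There are $L\ge2$ learners with independent datasets. Learner $i$ holds at least $n$ independent observations from

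$$
Y=f_i(X)+\varepsilon,\qquad |f_i|\le1,\qquad E(e^{u\varepsilon}\mid X)\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).
$$

The noise distribution may depend on both $i$ and $X$. The covariates of learner $i$ have an unknown density $g_i$ with respect to a probability measure $\mu$, with $1/\kappa\le g_i\le\kappa$. No smoothness of $g_i$ is assumed. The bounds $\kappa,\sigma\ge1$ are known, and $\|\cdot\|$ is the $L_2(\mu)$ norm.

The learners form an unknown partition $\pi^*=\{S_1,\dots,S_K\}$, with $K$ unknown. For some functions $f^{(1)},\dots,f^{(K)}$ and $0<\Delta\le1$,

$$
|S_k|\ge m,\qquad \|f^{(k)}-f^{(l)}\|\ge\Delta\quad(k\ne l),\qquad \|f_i-f^{(k)}\|\le\eta\Delta\quad(i\in S_k).
$$

Here $\eta$ is a small constant, so functions in a cluster need only be similar. Given $m$, $\Delta$ and $0<\delta\le1/8$, we seek $\hat\pi$ with $P(\hat\pi\ne\pi^*)\le\delta$. Put

$$
\ell=2\log(8L^3/\delta)\asymp\log(L/\delta).
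$$

In the *smooth model*, $\mu$ is Lebesgue measure on $[0,1]^p$, and every $f^{(k)}$ lies in the unit Hölder ball $\mathcal H^s$. Thus its derivatives up to order $\lceil s\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Let $n^*$ be the least $n$ for which some procedure has error at most $\delta$ throughout this model.

## 3 Method

A *team* is a set of $m$ learners. Teams fit models, and individual learners check whether their residuals under one team's model point toward another team's model. We call the method Fit-Exchange-Cluster (FEC). It has a black-box version and, for the smooth model, a local version. The constants $c_0,C_0,\Lambda$ are fixed in the Appendix.

**Step 1 [Fit].** In the *black-box version*, each learner divides $n$ observations into three equal folds and reserves the third for validation. Every team $A$ computes a function $\hat f_A$ with values in $[-1,1]$ from its first folds, by any method.

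In the *local version*, divide $[0,1]^p$ into $G$ cubes, called cells, of side $h=1/\lceil(\eta\Delta)^{-1/s}\rceil$. Let $J$ be the dimension of the space of polynomials of degree less than $s$. In particular, $J=1$ when $s\le1$. Set

$$
\lambda=\frac{mn}{16G},\quad r=\max\Big\{J,\Big\lfloor\frac{\lambda}{2\kappa}\Big\rfloor\Big\},\quad \rho=\min(1,\lambda)^J,\quad H=C_0+\frac1{\eta r\Delta}.
$$

Each learner reserves half of its $n$ observations for validation. From the rest it takes four disjoint folds of independent Poisson$(n/16)$ sizes. Running out of observations counts as failure.

Fix a team $A$, a fold $k$ and a cell. If the team has at least $r$ observations there, choose $r$ of them at random. The cell is *active* if their averaged Gram matrix has smallest eigenvalue at least $c_0$, in a polynomial basis orthonormal for the uniform distribution on the cell. On active cells, let $U_A^{(k)}$ be the least squares polynomial, truncated to $[-H,H]$. Elsewhere set it to zero.

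**Step 2 [Exchange].** For each ordered pair of teams, we compute a dissimilarity $v(A,B)$, and each learner $i$ computes a score $T_i(A,B)$.

In the black-box version, $v(A,B)$ is the average of $(\hat f_B-\hat f_A)^2$ over the second-fold covariates of team $A$. Put

$$
W=(\hat f_B-\hat f_A)(X)\,\{Y-\hat f_A(X)\}.
$$

In the local version, use the four fits $U_A^{(1)},U_B^{(2)},U_A^{(3)},U_B^{(4)}$. Let $I_k(x)$ indicate that the first $k$ of them are active at $x$. Put

$$
v(A,B)=\rho^{-4}\int I_4\,(U_B^{(2)}-U_A^{(1)})(U_B^{(4)}-U_A^{(3)})\,dx,
$$

$$
W=\rho^{-3}I_3(X)\,(U_B^{(2)}-U_A^{(1)})(X)\,\{Y-U_A^{(3)}(X)\}.
$$

In both versions, $T_i(A,B)$ is the median of the averages of $W$ over $\lceil8\ell\rceil$ equal groups of learner $i$'s validation observations.

**Step 3 [Cluster].** Put $\gamma=1/(200\Lambda^6)$. Learner $i$ *votes for $B$ against $A$* if

$$
v(A,B)\ge\gamma^2\Delta^2\qquad\text{and}\qquad T_i(A,B)\ge v(A,B)/(4\Lambda^2).
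$$

For a set $S$ of learners, let $\tau(S)$ be the team formed by its $m$ smallest indices.

> **Algorithm 1 (Step 3 of FEC).**
>
> **Input:** The dissimilarities and votes.
>
> **Output:** A *stable* partition, or failure if none exists. A partition is stable if every block has at least $m$ members and both conditions below hold.
>
> 1. For distinct blocks $S,S'$, we have $v(\tau(S'),\tau(S))\ge\Delta^2/(8\Lambda)$, and every member of $S$ votes for $\tau(S)$ against $\tau(S')$.
> 2. For every team $B$, fewer than $m/2$ learners vote for $B$ against the team of their own block.

**Remark 1 (Computation).** If $m=1$, the local version can simply link $i$ and $j$ when $v(\{i\},\{j\})<\Delta^2/(8\Lambda)$, by Lemmas 1 and 2. This takes $O(L^2)$ comparisons, as SEC does. For general $m$, Algorithm 1 is an exponential search. The low-degree bounds of Even et al. (2024) suggest that the optimal threshold cannot always be reached efficiently.

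**Theorem 1.** *There are $\eta,C>0$, depending only on $\kappa$ and $\sigma$, such that if $n\ge C\ell/\Delta^2$, the black-box version satisfies*

$$
P(\hat\pi\ne\pi^*)\le\delta+P\Big(\max_k\|\hat f_{\tau(S_k)}-f^{(k)}\|>\eta\Delta\Big).
$$

Only one fit per cluster has to be accurate, and it may use the data of $m$ learners. To recover the conclusion of the SEC theorem, rescale the responses and take $m=\kappa=1$. If $u_n$ bounds the local estimation rates, let $\Delta\to0$ more slowly than $\max(u_n,n^{-1/2})$, and let $\delta\to0$ sufficiently slowly.

The main theorem needs no accurate fit. Define

$$
d=\Delta^{-p/s},\qquad \nu=\frac{m\ell}{d\Delta^4},\qquad \Psi_q=\frac{\ell}{\Delta^2}+\frac dm\big(\nu^{1/2}+\nu^{1/q}\big).
$$

The quantity $\Psi_4$ has the order displayed in (1).

**Theorem 2.** *Fix $s>0$, $p\ge1$, $\kappa>1$ and $\sigma\ge1$. There are positive constants $\eta,\Delta_0,c,C$, depending only on these four quantities, such that for all $L>2m$, $\Delta\le\Delta_0$ and $\delta\le1/8$,*

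$$
c\,\Psi_4\le n^*\le C\,\Psi_{4J}.
$$

*The local version of FEC attains the upper bound. The lower bound holds even if functions within each cluster are identical. In particular, $n^*\asymp\Psi_4$ if $s\le1$, if $s\ge p/4$, or if $\nu\ge1$.*

In the first two cases, the optimal separation at sample size $n$ is therefore

$$
\Big(\frac{\ell}{n}\Big)^{1/2}+\Big(\frac{\ell}{mn^2}\Big)^{s/(4s+p)}+\Big(\frac{\ell}{m^3n^4}\Big)^{s/(4s+3p)},
$$

up to constants, whenever this expression is sufficiently small.

**Remark 2 (The remaining case).** When $1<s<p/4$ and $\nu\ll1$, the bounds do not match. The next section shows that heterogeneity has a polynomial price there, but we do not determine its exponent.

## 4 Application to Covariate Shift

Let $n_0^*$ be the minimax sample size in the homogeneous submodel with uniform covariates, $N(0,1)$ noise and identical functions within clusters.

**Corollary 3.** *Under the conditions of Theorem 2, for every $s$ and $p$,*

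$$
n^*\asymp n_0^*\quad\text{if }\nu\ge1,\qquad\qquad n^*\ge c\,\nu^{-1/4}n_0^*\quad\text{if }\nu<1.
$$

*Moreover, if all covariates are uniform, $C\Psi_2$ observations suffice under arbitrary noise distributions allowed in Section 2.*

For example, take Lipschitz functions of eight variables, with $L$ and $\delta$ fixed. With uniform covariates, order $\Delta^{-6}$ observations suffice. Any fixed amount of unknown covariate shift raises the minimax requirement to order $\Delta^{-7}$. Collaboration removes this penalty once $m\log(L/\delta)\gtrsim\Delta^{-4}$.

The additional lower bound uses binary responses. We do not claim it for covariate shift with homoskedastic Gaussian noise.

## 5 Conclusion

Learners can be clustered exactly by their regression functions when no two share a distribution and no team can estimate its function. The sample size is given by (1) whenever $s\le1$ or $s\ge p/4$. Open questions include the exponent in Remark 2, adaptation to unknown $m$ and $s$, and the best threshold attainable in polynomial time.

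# Appendix

## A Technical proofs

### A.1 Notation

Constants $c,C$ depend only on $\kappa,\sigma$ and, in the smooth model, on $s,p$. We choose $\Lambda$ first, then a small $\epsilon$, then a small $\eta\le\epsilon$, and finally the constant in the sample size. Generic constants in Lemmas 1 and 2 do not depend on $\epsilon$ or $\eta$. Put $t=m\ell$.

We use the standard moment generating function bounds for sub-Gaussian and sub-exponential variables (Vershynin, 2018, Chapter 2). We also use the median-of-means bound (Lugosi and Mendelson, 2019, Theorem 2). For $N\ge\lceil8\ell\rceil$ independent copies of a variable with variance at most $V$, the median of $\lceil8\ell\rceil$ group means has error at most $C\sqrt{V\ell/N}$ with probability at least $1-e^{-\ell}$.

### A.2 Conditions for the clustering step

Let $\mathcal G$ be generated by the non-validation data and the auxiliary randomness. We will attach a $\mathcal G$-measurable *center* $\bar f_A$ to every team, including teams that mix clusters. For a triple $(i,A,B)$, write

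$$
a=\|f_i-\bar f_A\|,\qquad b=\|\bar f_B-\bar f_A\|.
$$

Steps 1 and 2 establish the following conditions on an event in $\mathcal G$.

**(C1)** For every $k$, $\|\bar f_{\tau(S_k)}-f^{(k)}\|\le\epsilon\Delta$.

**(C2)** For all $A,B$, $\;b^2/\Lambda-\epsilon^2\Delta^2\le v(A,B)\le\Lambda b^2+\epsilon^2\Delta^2$.

**(C3)** For each $(i,A,B)$, there is a function $w$ with values in $[1/\Lambda,\Lambda]$ such that, with conditional probability at least $1-e^{-\ell}$ given $\mathcal G$,

$$
\Big|T_i(A,B)-\int w(\bar f_B-\bar f_A)(f_i-\bar f_A)\,d\mu\Big|\le\epsilon^2(a^2+b^2+\Delta^2). \tag{2}
$$

A score satisfying (2) is called *accurate*. Given $\mathcal G$, the scores of different learners are independent.

### A.3 Proof of Theorem 1 and the upper bound in Theorem 2

For the local version, we first give every learner an unlimited supply for its Poisson folds. This changes the experiment with probability at most $Le^{-cn}\le\delta/4$.

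#### A.3.1 Step 1

For the local version, define

$$
\bar f_A(x)=E\{U_A(x)\mid\text{the cell of }x\text{ is active}\},
$$

where $U_A$ is the fit from any one fold.

**Lemma 1.** *For suitable $c_0$ and $C_0\ge1$, the following hold for every team $A$.*

1. *Different cells are independent. Each is active with probability between $c\rho$ and $C\rho$, and inactive with probability at most $Ce^{-cr}$.*
2. *We have $|\bar f_A|\le C$. Given that a cell is active, the supremum of $|U_A-\bar f_A|$ over it is at most $2H$ and has sub-Gaussian norm at most $C/\sqrt r$.*
3. *If $A\subset S_k$, then $\|\bar f_A-f^{(k)}\|\le C\eta\Delta$.*

*Proof.* The pooled fold is a Poisson process, which gives independence. Each cell count has mean in $[\lambda/\kappa,\kappa\lambda]$. It is at least $r$ with probability of order $\rho$, and below $r$ with probability at most $Ce^{-cr}$.

Given a sufficient count, the selected observations are independent and identically distributed. Their covariate density relative to the uniform law on the cell lies in $[\kappa^{-2},\kappa^2]$. Their regression function is

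$$
f_A=\sum_{i\in A}g_if_i\Big/\sum_{i\in A}g_i.
$$

The unnormalized Gram matrix of $J$ uniform points is almost surely nonsingular. The density bound therefore gives $c'>0$ such that, for $J$ selected points, its smallest eigenvalue exceeds $c'$ with probability at least $1/2$. Among $\lfloor r/J\rfloor$ disjoint groups, at least a quarter have this property with probability at least $1-e^{-\lfloor r/J\rfloor/8}$. Taking $c_0=c'/(8J)$ proves part 1. It also shows that, given a sufficient count, the Gram condition has probability at least $c$.

Let $q_A$ be the population least squares polynomial on the cell. The density bounds give $|q_A|\le C_0$ for a constant $C_0$. If $\Phi$ is the basis vector, then on an active cell the untruncated fit differs from $q_A$ by at most

$$
\zeta=C\,\Big|\frac1r\sum_{j=1}^r\Phi(X_j)\{Y_j-q_A(X_j)\}\Big|.
$$

The summands are centered and sub-Gaussian, so $\zeta$ has sub-Gaussian norm at most $C/\sqrt r$. Conditioning on the Gram condition changes only the constant. Truncation cannot increase the distance to $q_A$. This proves part 2.

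Given activity, truncation changes the mean by at most

$$
E\{(\zeta-H+C_0)_+\mid\text{active}\}\le\frac{E(\zeta^2\mid\text{active})}{H-C_0}\le C\eta\Delta.
$$

Now let $A\subset S_k$, and let $q$ be a Taylor polynomial of $f^{(k)}$ on the cell, so that $|q-f^{(k)}|\le Ch^s$. Activity does not depend on the responses, and least squares reproduces $q$. The conditional mean of the untruncated fit therefore differs from $q$ by at most $C$ times the cell average of $|f_A-q|$. Squaring and summing over cells gives

$$
\|\bar f_A-f^{(k)}\|\le C\big(\|f_A-f^{(k)}\|+h^s+\eta\Delta\big).
$$

Part 3 follows from $\|f_A-f^{(k)}\|\le\kappa^2\eta\Delta$ and $h^s\le\eta\Delta$. ∎

#### A.3.2 Step 2

Put $\theta=1+1/(r\Delta^2)$.

**Lemma 2.** *There is a constant $\Lambda$ such that the following hold for all small $\epsilon,\eta$, provided $C_*=C_*(\epsilon,\eta)$ is large enough.*

*(a) In the black-box version, take $\bar f_A=\hat f_A$. If $n\ge C_*\ell/\Delta^2$, then (C2) and (C3) hold with probability at least $1-\delta/2$.*

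*(b) In the local version, they hold with probability at least $1-\delta/4$ if*

$$
Gr\rho^4\Delta^2\ge C_*t\theta. \tag{3}
$$

*Proof.* (a) Given the fits, $v(A,B)$ averages order $mn$ independent variables in $[0,4]$. Its mean lies in $[b^2/\kappa,\kappa b^2]$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ it is within a factor two of its mean, up to an additive $C\ell/n$. A union bound over at most $L^{2m}$ pairs gives (C2) with $\Lambda=2\kappa$.

The conditional mean of $W$ is the integral in (2) with $w=g_i$, and its conditional second moment is at most $Cb^2$. The median-of-means bound gives (C3).

(b) Fix $(i,A,B)$, and let $M=E(W\mid\mathcal G)$ for an observation of learner $i$. The four fits are independent, even if the teams overlap. Hence

$$
Ev(A,B)=\int w_4(\bar f_B-\bar f_A)^2,\qquad EM=\int w_3(\bar f_B-\bar f_A)(f_i-\bar f_A).
$$

Here $w_4=\rho^{-4}EI_4$ and $w_3=g_i\rho^{-3}EI_3$. By Lemma 1, we can fix $\Lambda$ so that both lie in $[2/\Lambda,\Lambda/2]$.

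*Concentration of $v$ and $M$.* Both have the form $(G\rho^k)^{-1}\sum_j\Xi_j$, where $\Xi_j$ is an average over cell $j$. We have $k=4$ for $v$ and $k=3$ for $M$, and the $\Xi_j$ are independent.

Let $b_j^2$ be the cell average of $(\bar f_B-\bar f_A)^2$. For $v$ put $z_j^2=b_j^2$. For $M$, add to this the cell average of $(f_i-\bar f_A)^2$. In both cases $z_j\le C$.

Let $\chi_j$ indicate that all $k$ fits are active on cell $j$. If $\chi_j=1$, let $\zeta_j$ be the sum of their supremum distances from their centers on that cell. Otherwise put $\zeta_j=0$. We claim that

$$
\log Ee^{u(\Xi_j-E\Xi_j)}\le Cu^2\rho^k\Big(\frac{z_j^2}{r}+\frac1{r^2}\Big),\qquad |u|\le cr. \tag{4}
$$

Suppose $\lambda<1$, so that $r=J$. Then $\Xi_j$ vanishes outside an event of probability at most $C\rho^k$. Given that event, its sub-exponential norm is bounded. The left side of (4) is thus at most $E(e^{u\Xi_j}-1-u\Xi_j)\le Cu^2\rho^k$.

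Suppose $\lambda\ge1$, so that $\rho=1$. Let $\Xi_j^0$ be the constant obtained by replacing the fits by their centers and deleting the activity indicator. With $\omega_j=\zeta_j+1-\chi_j$,

$$
|\Xi_j-\Xi_j^0|\le C(z_j\omega_j+\omega_j^2).
$$

By Lemma 1, $\omega_j$ has sub-Gaussian norm at most $C/\sqrt r$. So $\Xi_j-\Xi_j^0$ is the sum of a variable with sub-Gaussian norm at most $Cz_j/\sqrt r$ and one with sub-exponential norm at most $C/r$. Cauchy–Schwarz gives (4).

Apply Chernoff's bound with $u=\pm c_1r/\theta$, and write $z^2=G^{-1}\sum_jz_j^2$. With probability at least $1-2e^{-t}$, the deviation of $v$ or $M$ from its mean is at most

$$
C|u|\Big(\frac{z^2}{r}+\frac1{r^2}\Big)+\frac{t}{|u|G\rho^k}\le Cc_1(z^2+\Delta^2)+\frac{\Delta^2}{c_1C_*}. \tag{5}
$$

Choose $c_1$ small and then $C_*$ large, so that this is at most $\epsilon^2(z^2+\Delta^2)/2$. For $v$ we have $z^2=b^2$, which gives (C2). For $M$ we have $z^2=a^2+b^2$, which accounts for half of the error allowed in (2).

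*The validation error.* Take $k=3$ and put $\Theta_j=\zeta_j^2+\zeta_j^4$. Since $\zeta_j\le6H$,

$$
V:=E(W^2\mid\mathcal G)\le\frac{C}{G\rho^6}\sum_j\big(H^2\chi_jb_j^2+\Theta_j\big).
$$

With probability at least $1-e^{-t}$,

$$
\sum_j\chi_jb_j^2\le C(G\rho^3b^2+t/r).
$$

This is deterministic when $\lambda\ge1$, and follows from Bernstein's inequality otherwise.

Next, $\Theta_j\le CH^2\zeta_j^2$. For $u=cr/H^2$, Lemma 1 therefore gives

$$
Ee^{u\Theta_j}-1\le uE(\Theta_je^{u\Theta_j})\le Cu\rho^3/r.
$$

Hence $\sum_j\Theta_j\le C(G\rho^3+H^2t)/r$ with probability at least $1-e^{-t}$.

We have $H^2\le C\theta/\eta^2$ and $1/r\le\theta\Delta^2$. Condition (3) gives $t/(Gr)\le\rho^3\Delta^2$. Together these bounds yield

$$
V\le C\eta^{-2}\rho^{-3}\theta\,(b^2+\Delta^2).
$$

Since $r\rho\le J\lambda$, condition (3) also gives $n\rho^3\Delta^2\ge cC_*\ell\theta$. Thus

$$
V\ell/n\le\frac{C}{\eta^2C_*}\,\Delta^2(b^2+\Delta^2).
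$$

For large $C_*$, the median-of-means error is at most the remaining half of (2).

The exceptional events in $\mathcal G$, over all triples, have total probability at most $6L^{2m+1}e^{-m\ell}\le\delta/4$. ∎

#### A.3.3 Step 3

There are exponentially many scores, so some may be inaccurate. The next lemma shows that a wrong partition needs inaccurate scores from a number of learners proportional to its distance from the truth.

**Lemma 3.** *Let $\epsilon$ be sufficiently small in terms of $\Lambda$, and let $\eta\le\epsilon$. Under (C1)–(C3), $\pi^*$ is the unique stable partition with conditional probability at least $1-\delta/2$.*

*Proof.* If $v=v(A,B)\ge\gamma^2\Delta^2$, condition (C2) implies

$$
\frac{b^2}{2\Lambda}\le v\le2\Lambda b^2,\qquad \Delta^2\le\frac{2\Lambda b^2}{\gamma^2}. \tag{6}
$$

An accurate score consequently has two properties.

**(V1)** *If $v\ge\gamma^2\Delta^2$ and $\|f_i-\bar f_B\|\le2\epsilon\Delta$, then $i$ votes for $B$ against $A$.* Indeed, by (2) and (6), for small $\epsilon$,

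$$
T_i\ge\frac{b^2}{\Lambda}-2\Lambda\epsilon\Delta b-\epsilon^2\{(b+2\epsilon\Delta)^2+b^2+\Delta^2\}\ge\frac{b^2}{2\Lambda}\ge\frac{v}{4\Lambda^2}.
$$

**(V2)** *If $i$ votes for $B$ against $A$, then $a^2\ge v/(512\Lambda^9)$.* Otherwise (6) gives $a<b/(16\Lambda^4)$, and then

$$
T_i\le\Lambda ab+\epsilon^2(2b^2+\Delta^2)<\frac{b^2}{8\Lambda^3}\le\frac{v}{4\Lambda^2}.
$$

*The true partition is stable.* Centers of distinct teams $\tau(S_k)$ are at least $\Delta/2$ apart. By (C2) and (V1), the first stability condition fails with probability at most $L^2e^{-\ell}$.

Every learner is within $2\epsilon\Delta$ of its own team's center. By (V2), a vote against that team requires an inaccurate score. Independence and a union bound over $B$ show that the second condition fails with probability at most

$$
L^m(Le^{-\ell})^{\lceil m/2\rceil}\le L^3e^{-\ell}.
$$

These two probabilities sum to at most $\delta/4$.

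*No other partition is stable.* Fix $\pi\ne\pi^*$ with all blocks of size at least $m$. Let $A_i$ be the team of the block of $\pi$ containing $i$. Call $i\in S_k$ *faulty* if $T_i(A_i,\tau(S_k))$ is inaccurate, or if $T_i(\tau(S),A_i)$ is inaccurate for another block $S$ of $\pi$. These events are conditionally independent over $i$, and each has probability at most $Le^{-\ell}$.

Suppose $\pi$ is stable, and consider a true cluster $S_k$ with at most half of its members faulty. By the second stability condition, some nonfaulty $i\in S_k$ does not vote for $\tau(S_k)$ against $A_i$. By (V1), $v(A_i,\tau(S_k))<\gamma^2\Delta^2$. Conditions (C1) and (C2) then give

$$
\|\bar f_{A_i}-f^{(k)}\|\le(\sqrt{2\Lambda}\,\gamma+\epsilon)\Delta. \tag{7}
$$

Thus every $j\in S_k$ satisfies

$$
\|f_j-\bar f_{A_i}\|^2\le4\Lambda\gamma^2\Delta^2=\frac{\Delta^2}{10^4\Lambda^{11}}.
$$

If a nonfaulty $j\in S_k$ belonged to another block, the first stability condition and (V2) would make the left side at least $\Delta^2/(4096\Lambda^{10})$. So all nonfaulty members of $S_k$ lie in one block. By (7), different such clusters occupy different blocks.

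Now delete the faulty learners, together with every true cluster in which they form a majority. This deletes at most twice the number of faulty learners, and $\pi$ agrees with $\pi^*$ on those remaining.

Let $N(\pi)\ge1$ be the least number of deletions that makes the two partitions agree. We have shown that stability requires at least $N(\pi)/2$ faulty learners. This has probability at most $(L^2e^{-\ell})^{N(\pi)/2}$.

At most $L^{2N}$ partitions have $N(\pi)=N$: choose the deleted learners, then reinsert each into an existing or new block. A union bound gives

$$
\sum_{N\ge1}(L^3e^{-\ell/2})^N=\sum_{N\ge1}(\delta/8)^N\le\delta/4.\qquad∎
$$

#### A.3.4 Summary

Lemmas 2(a) and 3 prove Theorem 1.

For the local version, Lemma 1 gives (C1) once $\eta$ is small. Fix this $\eta$, so that $G\asymp d$. If $\lambda\ge1$, then $r\asymp\lambda$, and (3) follows from $\lambda\ge C(\nu\Delta^2+\nu^{1/2})$. If $\lambda<1$, it follows from $\lambda^{4J}\ge C\nu$. Taking $n\ge C\Psi_{4J}$ ensures the relevant inequality. Lemmas 2(b) and 3, with the Poisson overflow probability, bound the total error by $\delta$.

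Finally, $J=1$ when $s\le1$, and $\Psi_{4J}\asymp\Psi_4\asymp\Psi_2$ when $\nu\ge1$. The condition $s\ge p/4$ implies $\nu\ge1$. ∎

### A.4 Proof of the lower bound in Theorem 2

#### A.4.1 Reduction to moving one learner

We construct priors $\Pi_0$ and $\Pi_i$, for $i$ in a set of at least $L/2$ learners. They have distinct fixed partitions $\pi_0$ and $\pi_i$. Each produces a valid configuration with probability at least $1-\delta$. Let $Q_0,Q_i$ be the resulting laws of the data.

A procedure with worst-case error $\delta$ has $Q_i(\hat\pi=\pi_i)\ge3/4$ for every $i$. It also has $Q_0(\hat\pi=\pi_i)\le4\delta/L$ for some $i$. For this $i$, data processing gives

$$
\mathrm{KL}(Q_i\|Q_0)\ge\tfrac34\log\frac{L}{4\delta}-\log2\ge c\ell. \tag{8}
$$

Fix a smooth function $\psi$ with $\|\psi\|=2$, supported in the interior of the left half of the unit cube. Use a new grid of $G$ cells of side $h$, with corners $x_j$, and put $\psi_j(x)=\Delta\psi((x-x_j)/h)$. Then

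$$
|\psi_j|\le C\Delta,\qquad\|\psi_j\|^2=4\Delta^2/G.
$$

All coefficients $\beta_j$ below are bounded by a constant. Choose $h^s$ of the order of a sufficiently large multiple of $\Delta$, and take $\Delta_0$ small. Then $G\asymp d$, and every sum $\sum_j\beta_j\psi_j$ belongs to $\mathcal H^s$ and is bounded by $1/2$.

#### A.4.2 The homogeneous terms

Take uniform covariates and $N(0,1)$ noise. Under $\Pi_0$, a fixed set $B$ of $m$ learners has function $\sum_j\xi_j\psi_j$, with independent uniform signs $\xi_j$. All other learners have function zero. Under $\Pi_i$, learner $i\notin B$ joins $B$.

Convexity gives $\mathrm{KL}(Q_i\|Q_0)\le2n\Delta^2$. By (8), $n\ge c\ell/\Delta^2$.

For a second bound, condition on all covariates. Let $a_j$ and $b_j$ now denote the sums of $\psi_j^2$ over the covariates of $B$ and of learner $i$, respectively. Given the data of $B$, the signs are independent, with means $\bar\xi_j$. The information that these data carry about $\xi_j$ is at most $a_j/2$. Pinsker's inequality therefore gives $E\bar\xi_j^2\le a_j$.

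The other learners' data have the same law under both priors. Bounding the conditional divergence of learner $i$'s responses by $\log(1+\chi^2)$ gives

$$
\sum_j\log(\cosh b_j+\bar\xi_j^2\sinh b_j)\le\sum_j(b_j^2/2+\bar\xi_j^2b_j).
$$

Taking expectations yields

$$
\mathrm{KL}(Q_i\|Q_0)\le C\Delta^4(n+mn^2/G).
$$

By (8), $n\ge c(d/m)\min(\nu,\nu^{1/2})$. Hence

$$
n^*\ge n_0^*\ge c\Psi_4\qquad\text{when }\nu\ge1. \tag{9}
$$

#### A.4.3 The term caused by covariate shift

Assume $\nu<1$. It remains to prove $n\ge c(d/m)\nu^{1/4}$. This is immediate if $mn>G$, so assume $mn\le G$.

*The priors.* Divide the learners into groups of sizes between $2m+1$ and $4m+1$. Split each group into a cluster $B$ of size $m$ and a cluster $A$ containing the rest. More than half of all learners belong to the $A$ clusters.

Responses take values in $\{-1,1\}$, which meets the noise assumption. Let $\mathcal I=[1/\kappa,\,2-1/\kappa]$. A learner has *tilt* $z\in\mathcal I$ in a cell if its density is $z$ on the left half and $2-z$ on the right half. Such densities lie in $[1/\kappa,\kappa]$ and give every cell probability $1/G$.

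Let $Z_B,Z_*$ be independent and uniform on $\mathcal I$. The ten monomials in $(Z_B,Z_*)$ of degree at most three are linearly independent in $L_2$. Hence there is a polynomial $\phi=\phi(Z_B,Z_*)$ such that, for every monomial $q$,

$$
E(\phi q)=0\quad\text{if }\deg q\le1,\qquad E\{(1-\phi)q\}=0\quad\text{if }\deg q\in\{2,3\}. \tag{10}
$$

Choose a constant $R$ with $R+\phi(1-\phi)\ge1$ on $\mathcal I^2$. With independent uniform signs $\xi,\xi'$, define

$$
\beta_A=\phi\xi+\sqrt{R+\phi(1-\phi)}\;\xi',\qquad\beta_B=\beta_A-\xi.
$$

Given $(Z_B,Z_*)$, this pair is symmetric about zero and has second moments

$$
E\beta_A^2=R+\phi,\qquad E\beta_A\beta_B=R,\qquad E\beta_B^2=R+1-\phi. \tag{11}
$$

Draw these variables independently for every group and cell, and use $\beta_A,\beta_B$ as the two clusters' coefficients of $\psi_j$.

Under $\Pi_0$, all members of $B$ have tilt $Z_B$. Each member $i$ of $A$ has its own independent tilt $Z_i$, uniform on $\mathcal I$. Under $\Pi_i$, learner $i$ moves from $A$ to $B$ and takes tilt $Z_*$. Nothing else changes.

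*Separation.* The two functions within a group are exactly $2\Delta$ apart. Consider two functions from different groups, and condition on everything except the signs $\xi'$ of one group. In each cell, independently, their coefficients differ by at least one with probability at least $1/2$. This happens in at least $G/4$ cells, and so gives distance at least $\Delta$, except with probability $e^{-G/8}$.

Since $\nu<1$, we have $G\ge c\ell/\Delta^4$. Thus $L^2e^{-G/8}\le\delta$ for small $\Delta_0$, as required.

*Cells with at most three observations.* Condition on the cell containing each observation. These assignments are independent of the prior variables and have the same law under $Q_0$ and $Q_i$. Given them, different group-cell pairs are independent. A pair contributes to the divergence only if it contains an observation of learner $i$.

Suppose cell $j$ contains $N$ observations from that learner's group. Their density relative to the uniform law of $(x_l,y_l)_{l\le N}$ is

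$$
E\Big[\Gamma\prod_{l=1}^N\{1+y_l\psi_j(x_l)\beta_l\}\Big]=\sum_{F\subset\{1,\dots,N\}}\Big(\prod_{l\in F}y_l\psi_j(x_l)\Big)E\Big[\Gamma\prod_{l\in F}\beta_l\Big]. \tag{12}
$$

Here $\Gamma$ is the product of the $N$ covariate densities, and $\beta_l$ is the coefficient of the cluster that supplies observation $l$.

The term $F=\varnothing$ agrees under the two priors, because the tilts have the same joint law. Terms with odd $|F|$ vanish by symmetry.

Now let $N\le3$ and $|F|=2$. The term vanishes unless both observations in $F$ lie in the left half of the cell. In that case its coefficient is $R\,E\Gamma$ under either prior, as the following three cases show.

- If the observations come from different clusters, this follows from (11).
- If both come from $A$, integrate out the individual tilts. Then $\Gamma$ has degree at most one in $(Z_B,Z_*)$, so $E(\phi\Gamma)=0$ by (10).
- If both come from $B$, including the moved learner under $\Pi_i$, their two densities form a monomial of degree two in $(Z_B,Z_*)$. After the individual tilts are integrated out, $\Gamma$ contains only monomials of degrees two and three. So $E\{(1-\phi)\Gamma\}=0$ by (10).

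The two densities (12) are therefore identical when $N\le3$.

*The other cells.* For $N\ge4$, both densities are at least $c^N$. They differ only in terms with $|F|\ge2$, hence by at most $C^N\Delta^2$. Their divergence is at most $C^N\Delta^4$.

A contributing cell contains one observation of learner $i$ and three further observations from a group holding at most $5mn$ in total. Summing over the cell and the choices of these four observations gives

$$
\mathrm{KL}(Q_i\|Q_0)\le C\Delta^4\,G\,\frac{n(5mn)^3}{G^4}\Big(1+\frac CG\Big)^{5mn}\le C\,\frac{m^3n^4\Delta^4}{G^3}.
$$

By (8),

$$
n\ge c\,\ell^{1/4}(d/m)^{3/4}/\Delta=c(d/m)\nu^{1/4}.
$$

This term dominates the other two terms of $\Psi_4$ when $\nu<1$. ∎

### A.5 Proof of Corollary 3

For $\nu\ge1$, combine (9) with the upper bound in Theorem 2.

We next show that $C\Psi_2$ observations suffice with uniform covariates. If $\nu$ is bounded below by a constant, Theorem 2 already gives this. Otherwise take $n=\lceil C\Psi_2\rceil$, with $\nu$ so small that $\lambda<1$.

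Redefine $\rho=1-e^{-\lambda}$, which is now the known probability that a cell is nonempty. In each nonempty cell choose one observation $(X,Y)$ at random and put

$$
U_A(x)=\rho^{-1}Y\,\Phi(X)^\top\Phi(x).
$$

Put $U_A=0$ on empty cells. The center $\bar f_A=EU_A$ is the piecewise polynomial projection of $f_A$, so (C1) holds.

With $D=U_B^{(2)}-U_A^{(1)}$, define $v(A,B)=\int D\,(U_B^{(4)}-U_A^{(3)})$. Let $T_i(A,B)$ be the median of means of $D(X)Y$, minus $\int DU_A^{(3)}$. The corresponding population quantities are those in (C2) and (C3), with weight one.

Each of $v(A,B)$, $\int Df_i$ and $\int DU_A^{(3)}$ has the form $(G\rho^k)^{-1}\sum_j\Xi_j$ with $k\le2$. Each $\Xi_j$ vanishes outside an event of probability at most $C\rho^k$ and has bounded sub-exponential norm given that event. The argument for $\lambda<1$ in (4) and (5) therefore applies once

$$
G\rho^2\Delta^4\ge C_*t,
$$

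which our choice of $n$ ensures.

Bernstein's inequality also gives $\int D^2\le C/\rho$ with probability at least $1-e^{-t}$. The validation error is then at most $C\sqrt{\ell/(n\rho)}\le C\Delta^2/\sqrt{C_*}$. The union bound in Lemma 2 gives (C2) and (C3), and Lemma 3 gives exact recovery.

In particular, $n_0^*\le C\Psi_2$. When $\nu<1$, we have $\Psi_4/\Psi_2\ge\nu^{-1/4}/3$, so the lower bound in Theorem 2 completes the proof. ∎
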